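# Forward–Backward Steps Beyond 2/L in a Two-Step Inertial Viscosity Algorithm for Convex Bilevel Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bilevel gradient method of Wattanataweekul, Janngam and Suantai averages the outputs of two successive forward–backward steps, with weight $\beta_n$ on the second. It is known to converge when its step sizes tend to a limit $c<2/L$. We ask whether the second evaluation permits longer steps. Suppose that $\beta_n\to\beta\in(0,1)$, and put $\Theta(\beta)=\min\{2/(1-\beta),\,1+1/\beta\}$. Under the original conditions on the viscosity and inertial parameters, we prove strong convergence in Hilbert space whenever $cL<\min\{\Theta(\beta),3\}$. This bound is sharp for $\beta\le1/3$ and for $\beta\ge1/2$; between these values the exact bound is left open. If the average is taken before the last proximal step, the sharp bound is $\Theta(\beta)$ for every $\beta$, and it reaches $2+\sqrt2$. As a consequence, the proximal gradient method with alternating steps $h_1/L$ and $h_2/L$ converges weakly on every solvable convex composite problem if and only if $|h_1-h_2|<2$ and $1/h_1+1/h_2>1$.

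**Keywords:** convex bilevel optimization; forward–backward algorithms; long step sizes; two-step inertia; viscosity approximation

**MSC:** 47H09; 90C25; 65K10

## 1. Introduction

A convex bilevel problem selects one minimizer of a convex function by means of a second objective. In a real Hilbert space $H$, we consider

$$\min_{x\in S_*}\omega(x),\tag{1}$$

where $\omega$ is smooth and strongly convex and $S_*$ is the solution set of

$$\min_{x\in H}\ \varphi(x):=\psi_1(x)+\psi_2(x).\tag{2}$$

Here $\psi_1$ is convex with an $L$-Lipschitz gradient, and $\psi_2$ is proper, convex and lower semicontinuous.

Many methods for (1) are built on the forward–backward mapping

$$T=\operatorname{prox}_{c\psi_2}(I-c\nabla\psi_1),$$

which is nonexpansive for $0<c<2/L$. Sabach and Shtern [1] combined $T$ with the viscosity method of Moudafi [2], and Shehu et al. [3] added an inertial term. Jailoka et al. [4] used two evaluations of $T$ per iteration and placed the viscosity step between them.

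In 2023, Wattanataweekul, Janngam and Suantai [5] equipped this scheme with two inertial terms and applied it to (1). Their method is Algorithm 1 below. Apart from its vanishing terms, it iterates the mapping

$$(1-\beta)T+\beta T^2.\tag{3}$$

Their proof uses the nonexpansiveness of $T$ and therefore assumes $c<2/L$.

The form of (3) suggests that this restriction is unnecessary. If $\psi_2=0$, then (3) is a gradient step of length $c$ followed by one of length $\beta c$, and the shorter step may correct an overshoot of the longer one. However, (3) may then increase the distance to a minimizer. For $\psi_1(x)=\frac12\max\{x,0\}^2$ and $c>2$, it sends $1$ to $1-c$, which is farther from the minimizer $0$. Thus the fixed-point theorem of [5] cannot be applied to it.

Long steps have been studied in other settings. The relaxed iteration $x+\lambda(Tx-x)$ admits $c<4/L$ provided that $\lambda<2-cL/2$ [6,7], but its effective step $\lambda c$ stays below $2/L$. Adaptive steps for bilevel problems are treated in [8].

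Altschuler [9] found the optimal pair of gradient steps for smooth strongly convex functions. As the condition number grows, this pair tends to $(\sqrt2,\,2+\sqrt2)/L$. For smooth convex functions, Grimmer [10] proved rates for periodic schedules, including the period-two schedules $(3-\eta,\,1.5)/L$ with $0<\eta<3$. Altschuler and Parrilo [11] obtained acceleration with the nonperiodic silver schedule; see also [12] and the lower bound in [13]. Bok and Altschuler [14] extended this acceleration to the proximal gradient method. These works design particular schedules and estimate their rates. To our knowledge, they do not determine all convergent pairs of steps, and they do not cover (3) with a nonsmooth term.

Our aim is to find how long the step in Algorithm 1 may be. The answer is governed by

$$\Theta(\beta)=\min\Big\{\frac2{1-\beta},\ 1+\frac1\beta\Big\},\qquad 0<\beta<1.$$

This function always exceeds $2$ and attains its maximum $2+\sqrt2$ at $\beta=\sqrt2-1$. It is at most $3$ exactly when $\beta\notin(1/3,1/2)$. Assuming that $c_n\to c$, that $\beta_n\to\beta\in(0,1)$, and that the other parameters satisfy the conditions of [5], we prove the following.

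- Algorithm 1 converges strongly if $cL<\min\{\Theta(\beta),3\}$.
- A modification with the same cost, Algorithm 2, converges strongly if $cL<\Theta(\beta)$.
- Both algorithms can fail if $cL>\Theta(\beta)$. For $1/3<\beta\le\sqrt2-1$, Algorithm 1 can already fail below $\Theta(\beta)$.

The proofs combine interpolation inequalities with nonnegative weights, as in performance estimation [15,16]. Following [14], we use separate weights for the smooth and nonsmooth terms. Quadratic and Huber functions are the customary extremal examples in this area [10,12], and the use of cycles to disprove convergence is developed in [17].

Section 2 collects the tools that we need. Section 3 contains the algorithms and their convergence analysis, and Section 4 contains the counterexamples. Section 5 discusses image recovery, and Section 6 concludes.

## 2. Preliminaries

We impose the following assumptions.

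**(A1)** $\psi_1:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $\psi_2:H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, and $S_*\neq\emptyset$.

**(A2)** $\omega:H\to\mathbb R$ is $\sigma$-strongly convex with an $L_\omega$-Lipschitz gradient, and $0<s<2/(L_\omega+\sigma)$.

Write $\varphi_*=\min\varphi$. The mapping $F=I-s\nabla\omega$ is a $k$-contraction for some $k<1$; see [1], whose argument is valid in $H$. The unique solution $p\in S_*$ of (1) satisfies

$$\langle Fp-p,\,x-p\rangle\le0\qquad\text{for all }x\in S_*.\tag{4}$$

Dividing $\psi_1,\psi_2$ by $L$ and multiplying the steps by $L$ leaves the iterates unchanged. We therefore take $L=1$ in Lemmas 3 and 4 and in the proofs of Section 3.

**Lemma 1** ([16,18]). *If $f$ is convex with an $L$-Lipschitz gradient, then*

$$f(x)-f(y)\ge\langle\nabla f(y),x-y\rangle+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\qquad\text{for all }x,y.\tag{5}$$

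*Conversely, if finitely many prescribed values and gradients in $\mathbb R^d$ satisfy (5) for every ordered pair of points, they are attained by such a function.*

**Lemma 2** ([19]). *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_n\chi_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup\chi_n\le0$. Then $a_n\to0$.*

The next estimate holds for steps of any length.

**Lemma 3.** *If $\lambda>0$, $y=\operatorname{prox}_{\lambda\psi_2}(u-\lambda\nabla\psi_1(u'))$ and $p\in S_*$, then*

$$\|y-p\|^2\le\|u-p\|^2+\frac\lambda2\|y-u'\|^2.$$

**Proof.** Put $A=\nabla\psi_1(u')-\nabla\psi_1(p)$. By (5), $\langle A,u'-p\rangle\ge\|A\|^2$. The monotonicity of $\partial\psi_2$ gives

$$\lambda^{-1}\langle u-y,y-p\rangle\ge\langle A,y-p\rangle\ge\|A\|^2+\langle A,y-u'\rangle\ge-\tfrac14\|y-u'\|^2.$$

Now use $\|y-p\|^2\le\|u-p\|^2-2\langle u-y,y-p\rangle$. □

**Lemma 4.** *Let $g,q,g'$ be the gradients of $\psi_1$ at $u,y,u'$, respectively. Put $d=u-y$, $\epsilon=y-u'$, $A=g-q$ and $B=q-g'$. If $0\le\alpha<1$, $\ell\ge0$ and $m=1+2\ell-\alpha^2$, then*

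$$\begin{aligned}\psi_1(u)-\psi_1(u')\ge{}&\langle g,d\rangle+\langle q,\epsilon\rangle-\langle A+\alpha B,d\rangle-(1+\ell)\langle B,\epsilon\rangle\\&+\tfrac12\|A+\alpha B\|^2+\tfrac m2\|B\|^2.\end{aligned}\tag{6}$$

**Proof.** Add (5) for the ordered pairs $(u,y)$, $(y,u')$, $(u,u')$ and $(u',y)$ with weights $1-\alpha$, $1+\ell-\alpha$, $\alpha$ and $\ell$. The function values add up to the left side of (6). The linear terms are

$$\langle q,(1-\alpha)d-\ell\epsilon\rangle+\langle g',\alpha d+(1+\ell)\epsilon\rangle,$$

and the squares are

$$\tfrac{1-\alpha}2\|A\|^2+\tfrac{1+2\ell-\alpha}2\|B\|^2+\tfrac\alpha2\|A+B\|^2.$$

Substituting $g'=q-B$ and $q=g-A$ gives (6). □

## 3. Main Results

Let $c_n>0$, $\beta_n\in(0,1)$, $\gamma_n\in[0,1)$, $\tau_n\ge0$ and $\mu_n,\rho_n>0$. Write $T_n=\operatorname{prox}_{c_n\psi_2}(I-c_n\nabla\psi_1)$.

> **Algorithm 1** (TIFB-BiGM, Algorithm 2 of [5])
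>
> **Initialization:** Choose $x_{-1},x_0,x_1\in H$.
>
> **Step 1.** With a quotient by zero read as $+\infty$, set
> $$\vartheta_n=\min\Big\{\mu_n,\frac{\tau_n}{\|x_n-x_{n-1}\|}\Big\},\qquad \delta_n=-\min\Big\{\rho_n,\frac{\tau_n}{\|x_{n-1}-x_{n-2}\|}\Big\},$$
> $$w_n=x_n+\vartheta_n(x_n-x_{n-1})+\delta_n(x_{n-1}-x_{n-2}).$$
>
> **Step 2.** Set $y_n=T_nw_n$ and $z_n=(1-\gamma_n)y_n+\gamma_nFw_n$.
>
> **Step 3.** Set $x_{n+1}=(1-\beta_n)y_n+\beta_nT_nz_n$.

Our modification takes the average before the last proximal step.

> **Algorithm 2**
>
> Perform the initialization and Steps 1 and 2 of Algorithm 1.
>
> **Step 3.** Set $x_{n+1}=\operatorname{prox}_{\beta_nc_n\psi_2}\big((1-\beta_n)y_n+\beta_n(z_n-c_n\nabla\psi_1(z_n))\big)$.

The two algorithms coincide when $\psi_2=0$. In both, $\|w_n-x_n\|\le2\tau_n$. We use the following conditions.

**(C1)** $\tau_n/\gamma_n\to0$.

**(C2)** $\beta_n\to\beta\in(0,1)$ and $c_n\to c>0$.

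**(C3)** $0<\gamma_n<1$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$.

Conditions (C1) and (C3) are those of [5]. The convergence of $\beta_n$ is an additional requirement, which the parameters used in the experiments of [5] satisfy.

**Theorem 1.** *Assume (A1), (A2) and (C1)–(C3). If $cL<\min\{\Theta(\beta),3\}$, then the sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to the solution of (1).*

**Theorem 2.** *Under the same assumptions, if $cL<\Theta(\beta)$, then the sequence $\{x_n\}$ generated by Algorithm 2 converges strongly to the solution of (1).*

Both theorems rest on an energy estimate. For Algorithm 1, the following algebraic lemma supplies the weights.

**Lemma 5.** *Let $0<\beta<1$ and $0<c<\bar c:=\min\{\Theta(\beta),3\}$. There exist $a\in[0,\frac14]$, $\alpha\in[0,\frac12]$, $\ell\ge0$, $\kappa\ge0$ and $\eta>0$ with the following property. Put $b=1-a$ and $m=1+2\ell-\alpha^2$, and for $D,e,D'\in H$ define*

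$$P=(1+\beta)\|e\|^2+a\langle e,D\rangle-(1+b+2b\beta)\langle e,D'\rangle+2b\|D'\|^2,$$

$$Q_c=\frac Pc-\frac12\|bD'-\beta e\|^2-\frac1{2m}\|bD'-\alpha aD-(1+\ell\beta)e\|^2.$$

*Then*

$$Q_c+\kappa(\|D\|^2-\|D'\|^2)\ge\eta(\|e\|^2+\|D'\|^2).\tag{7}$$

**Proof.** We use $\equiv$ and $\succeq$ for equality and inequality up to a fixed real multiple of $\|D\|^2-\|D'\|^2$. We first choose the weights so that $Q_{\bar c}\succeq0$.

*Case 1: $\beta\ge1/2$, so that $\bar c=1+1/\beta$.* Take $a=\alpha=0$ and $\ell=(1-\beta)/\beta$. Then $1+\ell\beta=m\beta=2-\beta$. All terms containing $e$ cancel, and

$$Q_{\bar c}=\frac{(2\beta-1)(1-\beta)}{(1+\beta)(2-\beta)}\|D'\|^2\ge0.$$

*Case 2: $\beta\le1/3$, so that $\bar c=2/(1-\beta)$.* Take $a=\beta/(1+\beta)$ and $\alpha=\ell=1/2$, so that $m=7/4$. With $X=e-bD'$ and $Y=b(D+D')$, expansion gives

$$2Q_{\bar c}=(1-2\beta^2)\|X\|^2+\beta(1-\beta)\langle X+bD',Y\rangle-\tfrac17\|(2+\beta)X+\beta Y\|^2.$$

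Since $\langle bD',Y\rangle\equiv\frac12\|Y\|^2$, we obtain

$$14Q_{\bar c}\equiv(1-3\beta)\Big[\big(3+\tfrac72\beta\big)\|X\|^2+\tfrac32\beta\|X+Y\|^2\Big]+2\beta\|Y\|^2\ge0.$$

*Case 3: $1/3<\beta<1/2$, so that $\bar c=3$.* Take $\alpha=\frac32-3\beta$, $a=\alpha/2$ and $\ell=1-\alpha$. Then $m=3-2\alpha-\alpha^2$. Put $\nu=\alpha(1-2\alpha)/(36m)>0$.

Subtracting $\frac{\alpha ab}{2m}\|D+D'\|^2$ from $Q_3$ removes the term $\langle D,D'\rangle$. After $\|D'\|^2$ is replaced by $\|D\|^2$, the remaining coefficients are

$$\begin{aligned}
\|e\|^2:&\quad \frac{1+\beta}3-\frac{\beta^2}2-\frac{(1+\ell\beta)^2}{2m}=6\nu(4-\alpha),\\
\|D\|^2:&\quad \frac{2b}3-\frac{b^2}2-\frac{(b+\alpha a)^2}{2m}=6\nu(4-\alpha),\\
\langle e,D\rangle:&\quad \frac a3-\frac{\alpha a(1+\ell\beta)}m=3\nu(6-\alpha+\alpha^2),\\
\langle e,D'\rangle:&\quad b\beta+\frac{b(1+\ell\beta)}m-\frac{1+b+2b\beta}3=-\nu(24-5\alpha-\alpha^2).
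\end{aligned}$$

The absolute values of the last two coefficients add up to $2\nu(21-4\alpha+\alpha^2)$. Bounding each inner product by half the sum of the squared norms gives

$$Q_3\succeq\nu\big[6(4-\alpha)-(21-4\alpha+\alpha^2)\big](\|e\|^2+\|D\|^2)=\nu m(\|e\|^2+\|D\|^2)\ge0.$$

In each case $1+b\beta<2b$, because either $b=1$, or $b\ge3/4$ and $\beta\le1/2$. Choose $\lambda$ with $(1+b\beta)/(2b)<\lambda<1$. Young's inequality gives

$$P\succeq\big(1+\beta-\lambda(1+b\beta)\big)\|e\|^2+\Big(2b-\frac{1+b\beta}\lambda\Big)\|D'\|^2,$$

and both coefficients are positive. Since $Q_c=Q_{\bar c}+(1/c-1/\bar c)P$, inequality (7) holds for some real $\kappa$. Setting $e=D'=0$ shows that $\kappa\ge0$. □

Fix $p\in S_*$ and define

$$r_n=\|y_n-x_{n+1}\|+\|x_{n+1}-y_{n+1}\|,\qquad R_n=r_{n-2}+r_{n-1}+r_n,$$

$$N_n=\|x_n-p\|,\qquad M_n=1+N_n+R_n.$$

Below, $C$ denotes positive constants independent of $n$, and all estimates are for sufficiently large $n$.

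**Proposition 1.** *Assume (A1), (A2), (C2), $\gamma_n\to0$, and $\tau_n\le\gamma_n$ for large $n$. For either algorithm, under the step-size bound of the corresponding theorem, there exist real numbers $V_n$ and $\eta>0$ such that*

$$-C\tau_n^2\le V_n\le C\big(R_n+o(1)M_n\big)M_n,\tag{8}$$

$$V_{n+1}\le V_n-\eta R_n^2+C\gamma_n^2M_n^2.\tag{9}$$

**Proof.** Put $q_n=\nabla\psi_1(y_n)$ and

$$\xi_n=\frac{w_n-y_n}{c_n}-\nabla\psi_1(w_n)\in\partial\psi_2(y_n).$$

The points $x_j,y_j$ with $n-1\le j\le n+1$ lie within distance $R_n$ of one another. Moreover, $\xi_j+q_j\in\partial\varphi(y_j)$ has norm at most $C\|w_j-y_j\|$. Hence, for $j\in\{n-1,n\}$,

$$\|w_j-y_j\|\le R_n+2\tau_j,\qquad\|z_j-y_j\|\le C\gamma_jM_n,\qquad\varphi(y_j)-\varphi_*\le C(R_n+\tau_j)M_n.\tag{10}$$

*Step 1: Reduction.* Write $\mathcal E_n$ for any quantity satisfying

$$|\mathcal E_n|\le R_n\big(o(1)R_n+C\gamma_nM_n+C\tau_{n+1}\big).$$

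It suffices to find numbers $W_n$ that satisfy the bounds in (8) and, for some $\eta_0>0$,

$$W_n-W_{n+1}\ge\eta_0r_n^2+\mathcal E_n.\tag{11}$$

Indeed, Young's inequality gives $|\mathcal E_n|\le\frac{\eta_0}{18}R_n^2+C_0(\gamma_n^2M_n^2+\tau_{n+1}^2)$ for some $C_0$. Set

$$V_n=W_n+\tfrac{2\eta_0}3r_{n-1}^2+\tfrac{\eta_0}3r_{n-2}^2-C_0\tau_n^2.$$

Then (8) holds. Since $r_{n-2}^2+r_{n-1}^2+r_n^2\ge R_n^2/3$ and $\tau_n\le\gamma_n$, we also have (9) with $\eta=\eta_0/18$.

In the next two steps we omit the index $n$ where convenient, and a prime denotes the index $n+1$.

*Step 2: Algorithm 1.* Take the constants from Lemma 5. Define

$$v_n=T_nz_n,\qquad e_n=y_n-v_n,\qquad D_n=y_{n-1}-y_n,\qquad u_{n+1}=y_n-\beta e_n,$$

$$g_n=\nabla\psi_1(u_n),\qquad d_n=u_n-y_n,\qquad h_n=d_n-aD_n.$$

Thus $d'=D'-\beta e$ and $h'=bD'-\beta e$. The vectors $D,e,D'$ have norm at most $CR_n$, and

$$\|w_{n+1}-u_{n+1}\|\le2\tau_{n+1}+|\beta_n-\beta|\,\|e_n\|.$$

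Let $\zeta_n=(z_n-v_n)/c_n-\nabla\psi_1(z_n)\in\partial\psi_2(v_n)$. By (C2) and (10),

$$\Big\|\zeta-\frac ec+q\Big\|\le o(1)R_n+C\gamma_nM_n,\qquad\Big\|\xi'-\frac{d'}c+g'\Big\|\le o(1)R_n+C\tau_{n+1}.\tag{12}$$

Add the subgradient inequalities for $\psi_2$ at the ordered pairs

$$(y_{n-1},v_n),\quad(y_{n+1},v_n),\quad(v_n,y_{n+1}),\quad(y_n,y_{n+1})$$

with weights $a$, $b$, $1$ and $b-a$. In each pair, the subgradient is taken at the second point. With $\Psi_n=a\psi_2(y_{n-1})+b\psi_2(y_n)$, the sum is

$$\Psi-\Psi'\ge\langle\zeta,\,e+aD-bD'\rangle+\langle\xi',\,2bD'-e\rangle.$$

By (12), the right side equals

$$\frac Pc-\langle q,e+aD-bD'\rangle-\langle g',2bD'-e\rangle+\mathcal E_n.$$

Now add (6) for the points $u_n,y_n,u_{n+1}$, for which $\epsilon=\beta e$. Using $q=g-A=g'+B$, the terms that are linear in the gradients become

$$\langle g,h\rangle-\langle g',h'\rangle-\langle A+\alpha B,h\rangle+\langle B,\,bD'-\alpha aD-(1+\ell\beta)e\rangle.$$

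Complete the squares in $A+\alpha B$ and in $B$, and define

$$W_n=\psi_1(u_n)-\langle g_n,h_n\rangle+\tfrac12\|h_n\|^2+\Psi_n-\varphi_*+\kappa\|D_n\|^2.$$

We obtain

$$W-W'\ge Q_c+\kappa(\|D\|^2-\|D'\|^2)+\mathcal E_n.$$

Since $r_n\le2\|e\|+\|D'\|$, Lemma 5 yields (11).

To bound $W_n$, note that $u_n-h_n=ay_{n-1}+by_n$. The descent inequality for $\psi_1$ and the convexity of $\psi_2$ give

$$W_n\ge\varphi(ay_{n-1}+by_n)-\varphi_*\ge0.$$

The convexity of $\psi_1$ gives

$$W_n\le a\varphi(y_{n-1})+b\varphi(y_n)-\varphi_*+CR_n^2.$$

The bounds in (8) now follow from (10).

*Step 3: Algorithm 2.* Since $c<\Theta(\beta)$, we can choose $\alpha\in(0,1)$ with

$$1-\frac2c<\alpha<\min\Big\{1-\frac2{2+\beta c},\ \frac2{\beta c}-1\Big\}.\tag{13}$$

Take $\ell=\alpha$, so that $m=(1+\alpha)+\alpha(1-\alpha)$. In this step put

$$g_n=\nabla\psi_1(x_n),\qquad d_n=x_n-y_n,\qquad\epsilon_n=y_n-x_{n+1},$$

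$$\zeta_n=\frac{\epsilon_n}{\beta_nc_n}+\frac{z_n-y_n}{c_n}-\nabla\psi_1(z_n)\in\partial\psi_2(x_{n+1}).$$

Then

$$\Big\|\xi-\frac dc+g\Big\|\le o(1)\|d\|+C\tau_n,\qquad\Big\|\zeta-\frac\epsilon{\beta c}+q\Big\|\le o(1)R_n+C\gamma_nM_n.\tag{14}$$

Add the subgradient inequalities at the ordered pairs

$$(x_n,y_n),\quad(y_n,x_{n+1}),\quad(x_n,x_{n+1}),\quad(y_{n+1},x_{n+1})$$

with weights $1$, $1-\alpha$, $\alpha$ and $\alpha$. With $\Psi_n=(1+\alpha)\psi_2(x_n)-\alpha\psi_2(y_n)$, this gives

$$\Psi-\Psi'\ge\langle\xi,d\rangle+\langle\zeta,\,\epsilon+\alpha(d-d')\rangle.$$

Use (14) and add (6) for the points $x_n,y_n,x_{n+1}$. The terms that are linear in the gradients become

$$-\alpha\langle g,d\rangle+\alpha\langle g',d'\rangle-(1-\alpha)\langle A+\alpha B,d\rangle-\langle B,Z\rangle,$$

where $Z=(1+\alpha)\epsilon+\alpha^2d-\alpha d'$. Put $E_n=\psi_1(x_n)+\Psi_n+\alpha\langle g_n,d_n\rangle-\varphi_*$. Completing the squares yields

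$$E-E'\ge\Big(\frac1c-\frac{(1-\alpha)^2}2\Big)\|d\|^2+\frac{\langle\epsilon,\epsilon+\alpha(d-d')\rangle}{\beta c}-\frac{\|Z\|^2}{2m}+\mathcal E_n.$$

Let $u=\epsilon+\frac\alpha2(d-d')$. Then

$$\langle\epsilon,\epsilon+\alpha(d-d')\rangle=\|u\|^2-\tfrac{\alpha^2}4\|d-d'\|^2,\qquad Z=(1+\alpha)u-\alpha(1-\alpha)\frac{d+d'}2.$$

By the convexity of the squared norm,

$$\frac{\|Z\|^2}m\le(1+\alpha)\|u\|^2+\frac{\alpha(1-\alpha)}4\|d+d'\|^2.$$

Set $W_n=E_n-\frac{\alpha(1-\alpha)}4\|d_n\|^2$. The parallelogram law now gives

$$\begin{aligned}W-W'\ge{}&\Big(\frac1c-\frac{1-\alpha}2\Big)\|d\|^2+\Big(\frac1{\beta c}-\frac{1+\alpha}2\Big)\|u\|^2\\&+\frac\alpha8\Big(1-\alpha-\frac{2\alpha}{\beta c}\Big)\|d-d'\|^2+\mathcal E_n.\end{aligned}$$

All three coefficients are positive by (13). Since $\epsilon$ and $d'$ are linear combinations of $d$, $u$ and $d-d'$, inequality (11) follows.

It remains to bound $W_n$. We have

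$$W_n=\varphi(x_n)-\varphi_*+\alpha\big[\psi_2(x_n)-\psi_2(y_n)+\langle g_n,d_n\rangle\big]-\tfrac{\alpha(1-\alpha)}4\|d_n\|^2.$$

The bracket is at least $\langle\xi_n+g_n,d_n\rangle$. By (14) and $1/c>(1-\alpha)/2$, we get $W_n\ge-C\tau_n^2$.

The bracket is also at most $\varphi(x_n)-\varphi_*+\frac12\|d_n\|^2$. Finally, $\zeta_{n-1}+g_n\in\partial\varphi(x_n)$ has norm at most $C(R_n+\gamma_{n-1}M_n)$, so

$$\varphi(x_n)-\varphi_*\le C(R_n+\gamma_{n-1}M_n)M_n.$$

This proves the upper bound in (8). □

**Proof of Theorems 1 and 2.** Let $p$ solve (1). Lemma 3 and (10) give

$$\|y_n-p\|^2\le\|w_n-p\|^2+C(R_n^2+\tau_n^2).$$

Apply Lemma 3 to the second proximal step of either algorithm. Together with the convexity of the squared norm, it gives

$$N_{n+1}^2\le(1-\beta_n)\|y_n-p\|^2+\beta_n\|z_n-p\|^2+C(R_n^2+\gamma_n^2M_n^2).$$

Since $F$ is a $k$-contraction,

$$\|z_n-p\|^2\le(1-\gamma_n)\|y_n-p\|^2+\gamma_nk^2\|w_n-p\|^2+2\gamma_n\langle Fp-p,z_n-p\rangle.$$

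Put $t_n=\frac12(1-k^2)\beta_n\gamma_n$. We combine these three estimates with $\|w_n-x_n\|\le2\tau_n$ and $\|z_n-x_n\|\le R_n+C\gamma_nM_n$. For some $C_1>0$, the result is

$$N_{n+1}^2\le(1-2t_n)N_n^2+2\beta_n\gamma_n\langle Fp-p,x_n-p\rangle+C_1R_n^2+C(\tau_n+\gamma_n^2)M_n^2.\tag{15}$$

Let $K=(C_1+2)/\eta$ and $U_n=N_n^2+KV_n$. By (9), (15) and (C1),

$$U_{n+1}\le U_n-2t_nN_n^2+2\beta_n\gamma_n\langle Fp-p,x_n-p\rangle-2R_n^2+o(\gamma_n)M_n^2.$$

By (8) and Young's inequality, $t_nKV_n\le\frac12R_n^2+o(\gamma_n)M_n^2$. Since $M_n^2\le3(1+N_n^2+R_n^2)$, it follows that

$$U_{n+1}\le(1-t_n)U_n+t_n\chi_n,$$

where

$$\chi_n=\frac4{1-k^2}\langle Fp-p,x_n-p\rangle-\frac12N_n^2-\frac{R_n^2}{t_n}+o(1).$$

We claim that $\limsup\chi_n\le0$. Otherwise, $\chi_{n_i}\ge\varepsilon>0$ along a subsequence. The term $-\frac12N_n^2$ forces $\{x_{n_i}\}$ to be bounded, and then $R_{n_i}^2\le Ct_{n_i}\to0$. Passing to a further subsequence, we may assume that $x_{n_i}\rightharpoonup\bar x$, and hence $y_{n_i}\rightharpoonup\bar x$.

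By (10), $\varphi(y_{n_i})\to\varphi_*$, so $\bar x\in S_*$ by weak lower semicontinuity. Now (4) gives $\limsup\chi_{n_i}\le0$, a contradiction.

Lemma 2, applied to the positive parts of $U_n$ and $\chi_n$, gives $\limsup U_n\le0$. Since $U_n\ge N_n^2-C\tau_n^2$, we conclude that $x_n\to p$. □

The same estimates settle the convergence of the ordinary proximal gradient method with two alternating steps.

**Corollary 1.** *Let $h_1,h_2>0$. The proximal gradient method with steps $h_1/L,\,h_2/L,\,h_1/L,\dots$ converges weakly to a minimizer, for every problem satisfying (A1) and every starting point, if and only if*

$$|h_1-h_2|<2\qquad\text{and}\qquad\frac1{h_1}+\frac1{h_2}>1.\tag{16}$$

**Proof.** The case $h_1=h_2$ is classical [18]. For sufficiency we may discard the first step if necessary and assume that $h_1>h_2$. The method is then Algorithm 2 with $\gamma_n=\tau_n=0$, $c_n=h_1$ and $\beta_n=h_2/h_1$. Condition (16) says exactly that $c<\Theta(\beta)$.

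Proposition 1 gives $\sum R_n^2<\infty$. The derivation of (15) applies to every $p\in S_*$ and gives $N_{n+1}^2\le N_n^2+C_1R_n^2$. Hence $\|x_n-p\|$ converges for every such $p$. All weak cluster points lie in $S_*$ by (10). Opial's lemma [18] gives the weak convergence of $\{x_n\}$, and $x_n-y_n\to0$.

For necessity take $H=\mathbb R$ and $\psi_2=0$. If $1/h_1+1/h_2\le1$, let $\psi_1(x)=x^2/2$. Each pair of steps then multiplies the iterate by $(h_1-1)(h_2-1)\ge1$.

If $|h_1-h_2|\ge2$, let $\psi_1$ be the Huber function, with $\psi_1'(x)=\max\{-1,\min\{x,1\}\}$. Starting from $(h_1-h_2)/2$, each pair of steps reverses the sign of the iterate and preserves its absolute value. □

**Remark 1.** The supremum of the mean step $(h_1+h_2)/2$ over the region (16) is $1+\sqrt2$. It is approached at the corner $(2+\sqrt2,\sqrt2)$, which is the limiting pair of [9]. The period-two schedules of [10] have mean below $2.25$, although they come with explicit rate constants that we do not claim here. The proof also shows that adding a nonsmooth term does not shrink the region (16).

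## 4. Sharpness of the Step-Size Bounds

We say that an algorithm *fails* on a problem at $(c,\beta)$ if there exist $\varepsilon>0$ and a starting point $x_1$ such that the iterates do not converge to the solution of (1) whenever

$$\gamma_n+\tau_n+|c_n-c|+|\beta_n-\beta|\le\varepsilon\qquad\text{for all }n.$$

Any parameters satisfying (C1)–(C3) have this property after finitely many terms are deleted. In the examples, $\omega=\frac12\|\cdot\|^2$ and $s\in(0,1)$.

**Theorem 3.** *Let $0<\beta<1$.*

*(i) If $c>\Theta(\beta)$, both algorithms fail at $(c,\beta)$ on a problem with $H=\mathbb R$, $\psi_2=0$ and $L=1$.*

*(ii) If $\beta>1/3$, Algorithm 1 fails on a problem with $H=\mathbb R^2$ and $cL<2/(1-\beta)$, in which $\psi_2$ is the indicator function of a trapezoid.*

**Proof.** (i) Suppose first that $c>1+1/\beta$, and let $\psi_1(x)=x^2/2$. Then $x_{n+1}=\lambda_nw_n$, where

$$\lambda_n=(c-1)(\beta c-1)+O(\varepsilon),\qquad(c-1)(\beta c-1)>1.$$

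For small $\varepsilon$, the inequality $|x_n|\ge1$ implies $|x_{n+1}|\ge\lambda_n(|x_n|-2\varepsilon)\ge1$. The solution is $0$, so the algorithms fail.

Now suppose that $c>2/(1-\beta)$. For small $\theta>0$, let

$$\psi_1'(x)=\theta x+(1-\theta)\max\{-1,\min\{x,1\}\},$$

and let $S$ be the odd mapping (3). At $\theta=0$, the point $x^*=(1-\beta)c/2>1$ satisfies $Tx^*<-1$ and $Sx^*=-x^*$.

For small $\theta>0$, the mapping $-S$ is affine near $x^*$, with slope $-(1-c\theta)(1-\beta c\theta)\in(-1,0)$. It has a fixed point close to $x^*$. Hence there is a compact interval $J\subset(1,\infty)$ such that $S$ maps $J\cup(-J)$ into its interior. On this set, $x_{n+1}=Sx_n+O(\varepsilon)$ uniformly. For small $\varepsilon$, iterates starting in $J$ therefore stay away from the solution $0$.

(ii) Put $c=2/(1-\beta)$ and $\varrho=(c-1)/2$. Since $\beta>1/3$, we have $\varrho>1$. Choose $h>0$ so that

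$$\varrho-1<\Delta:=\tfrac14(1-\beta^2)h^2<\varrho(\varrho-1).\tag{17}$$

Define

$$x^\pm=(\pm1,\beta h),\qquad g^\pm=\big(\pm1,\tfrac12\beta(1-\beta)h\big),\qquad q^\pm=\big(\mp\varrho,-\tfrac12(1+\beta^2)h\big),$$

and

$$y^\pm=x^\pm-cg^\pm,\qquad v^\pm=\frac{x^\mp-(1-\beta)y^\pm}\beta,\qquad t^\pm=\frac{y^\pm-v^\pm}c-q^\pm.\tag{18}$$

Explicitly,

$$y^\pm=(\mp2\varrho,0),\qquad v^\pm=(\pm1,h),\qquad t^\pm=\big(\pm(\varrho-1),\tfrac12\beta(1+\beta)h\big).$$

Let $\Omega$ be the trapezoid with vertices $y^\pm,v^\pm$. The vertices adjacent to $v^+$ are $v^-$ and $y^-$, and

$$\langle t^+,v^--v^+\rangle=-2(\varrho-1)<0,\qquad\langle t^+,y^--v^+\rangle=\frac{2\beta}{1-\beta}(\varrho-1-\Delta)<0.$$

By symmetry, $t^\pm$ lies in the interior of the normal cone $N_\Omega(v^\pm)$.

We prescribe the gradients $g^\pm$ at $x^\pm$ and $q^\pm$ at $y^\pm$, and check (5) with $L=1$. The prescribed value is $0$ at both $x^\pm$ and a common number $f_0$ at both $y^\pm$. The inequalities between $y^+$ and $y^-$ are strict, and those between $x^+$ and $x^-$ are equalities.

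For a mixed pair $x,y$ with gradients $g,q$, put

$$I_1=\langle g,y-x\rangle+\tfrac12\|g-q\|^2,\qquad I_2=\langle q,x-y\rangle+\tfrac12\|g-q\|^2.$$

The first coordinates contribute $\pm\varrho+\frac12(\varrho^2-1)$ to $I_1$ and $\frac12-\frac32\varrho^2$ to $I_2$. The contributions of the second coordinates do not depend on the pair and add up to $\Delta$. By (17),

$$\max I_1+\max I_2=\Delta-\varrho(\varrho-1)<0.$$

Choosing $f_0$ strictly between $\max I_1$ and $-\max I_2$ makes all the mixed inequalities strict.

We now make three successive small perturbations.

1. Replace the first coordinates $\pm1$ of $x^\pm$ by $\pm X$ with $X>1$, and recompute (18) and $\Omega$. This makes the two remaining inequalities strict.
2. Replace the prescribed gradient at $x^\pm$ by $g^\pm-\xi^\pm$, where $\xi^\pm\in\operatorname{int}N_\Omega(y^\pm)$ is small, without moving any point.
3. Replace $L=1$ by a slightly smaller number.

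All strict inequalities persist. Lemma 1 supplies a convex function $\psi_1$ with these data and with $cL<2/(1-\beta)$. Let $\psi_2$ be the indicator function of $\Omega$. Then

$$x^\pm-c\nabla\psi_1(x^\pm)=y^\pm+c\xi^\pm,\qquad y^\pm-c\nabla\psi_1(y^\pm)=v^\pm+ct^\pm.$$

Both normal vectors are interior. For small $\varepsilon$, the mapping $T_n$ is therefore constant near $x^\pm$, with value $y^\pm$, and constant near $y^\pm$, with value $v^\pm$. Starting from $x_1=x^+$, the iterates of Algorithm 1 lie alternately within $O(\varepsilon)$ of $x^+$ and $x^-$. They do not converge. □

**Remark 2.** By part (i), the bound in Theorem 2 cannot be increased for any $\beta$, and the bound in Theorem 1 cannot be increased for $\beta\notin(1/3,1/2)$. For $1/3<\beta\le\sqrt2-1$ we have $\Theta(\beta)=2/(1-\beta)$. Part (ii) then shows that Algorithm 2 admits strictly longer steps than Algorithm 1.

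## 5. Application to Image Recovery

The restoration model of [5] has

$$\psi_1(x)=\|\mathcal Ax-\mathsf v\|_2^2,\qquad\psi_2(x)=\lambda\|\mathcal Wx\|_1,\qquad\omega(x)=\tfrac12\|x\|_2^2.$$

Here $\mathcal A$ is the blur, $\mathsf v$ is the observed image, $\mathcal W$ is the discrete Fourier transform and $\lambda>0$. Assumptions (A1) and (A2) hold with $L=2\|\mathcal A\|^2$ and $0<s<1$. Thus Theorems 1 and 2 give convergence to the restoration of least norm.

To interpret the longer steps, omit the regularization, viscosity and inertial terms. One iteration then multiplies the error along an eigenvector of $2\mathcal A^{\mathsf T}\mathcal A$ with eigenvalue $t$ by

$$(1-ct)(1-\beta ct)=1-(1+\beta)ct+\beta c^2t^2.$$

For strongly blurred components $t$ is small, so progress is governed by the total step $(1+\beta)c$. Table 1 compares its admissible values. Each method uses two gradients of $\psi_1$ and two proximal evaluations per iteration.

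**Table 1.** Step sizes for which convergence is proved.

| Method and result | $\beta$ | $cL$ | $(1+\beta)cL$ |
|---|---|---|---|
| Algorithm 1, by [5] | any in $(0,1)$ | $<2$ | $<4$ |
| Algorithm 1, by Theorem 1 | $1/2$ | $<3$ | $<4.5$ |
| Algorithm 2, by Theorem 2 | $\sqrt2-1$ | $<2+\sqrt2$ | $<2+2\sqrt2$ |

For the limit $\beta=0.99$ used in [5], the sharp bound on $cL$ is only $1+1/0.99\approx2.01$. Substantially longer steps therefore require a smaller weight on the second evaluation. These are theoretical comparisons, and we report no numerical experiments.

## 6. Conclusions

The second forward–backward evaluation in the method of [5] permits steps longer than $2/L$ for every limiting weight $\beta\in(0,1)$. The sharp bound on $cL$ is $2/(1-\beta)$ for $\beta\le1/3$ and $1+1/\beta$ for $\beta\ge1/2$. When the average is taken before the last proximal step, the smaller of these two numbers is the sharp bound for every $\beta$. The same analysis gives the exact convergence region of the proximal gradient method with two alternating steps.

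For $1/3<\beta<1/2$, we have shown that the exact bound for Algorithm 1 lies between $3$ and $\Theta(\beta)$, and that it is strictly below $\Theta(\beta)$ when $\beta\le\sqrt2-1$. Its value remains open. We have also not treated the viscosity algorithms at the bound itself, or with weights $\beta_n$ that do not converge.
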